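# When Can a Strategic Expert Delay Rejection Forever?

Claude

*Autonomous unpublished manuscript*

## Abstract

Olszewski and Sandroni proved that an uninformed expert can postpone the rejection of his theory until any date that he fixes in advance, provided that the test rarely rejects the truth and the possible data-generating processes form a convex, compact set. We determine when he can dispense with the date.

For every Borel test that rejects on finite histories, and every nonempty set of possible processes, we give an exact dual formula for the probability with which the expert can avoid rejection forever. Suppose that the set is convex and compact and that the test rejects the truth with probability at most $\varepsilon$. Then the expert can survive forever with probability $1-\varepsilon-\delta$, for any $\delta>0$, whenever the probabilities of late wrong rejections vanish at some rate common to all theories. The rate may be arbitrarily slow, and it need hold only along a subsequence that depends on the theory. No weaker bound on the eventual size of these probabilities suffices.

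When all processes are possible, we also consider a Borel test that obeys a common rate at all dates, run together with a Borel future-independent test. If their joint error is at most $\varepsilon$, the expert can survive both forever with probability $1-2\varepsilon-\delta$. The factor 2 is optimal.

## 1. Introduction

A theory that has withstood a long confrontation with the data earns credit for its author. The credit is deserved only if someone with no knowledge could not have done as well. For probabilistic theories this is a demanding requirement, because an author who knows how he will be tested can tailor his theory to the test.

Suppose that an outcome, 0 or 1, is observed in every period. At the outset a self-declared expert, Bob, hands a tester, Alice, a probability measure $P$ on the infinite sequences of outcomes. Alice has committed to a set $T(P)$ of finite histories, and she rejects $P$ as soon as one of them occurs. She protects an honest expert by requiring that

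$$P(\text{the theory } P \text{ is ever rejected})\le\varepsilon. \tag{1.1}$$

Bob may know nothing about the data, and he may draw his theory at random.

Foster and Vohra (1998) discovered that randomization lets such an expert pass the calibration test on every sequence of outcomes. Sandroni (2003), Olszewski and Sandroni (2008) and Shmaya (2008) extended this finding to large classes of tests. Some tests, however, resist all randomization (Dekel and Feinberg (2006), Olszewski and Sandroni (2009b)).

Our starting point is the main theorem of Olszewski and Sandroni (2009a). Let the possible processes form a convex, compact set, and let Alice use any test satisfying (1.1). For each date $m$, Bob has a randomization that survives until $m$ with probability almost $1-\varepsilon$. The randomization depends on $m$, so the theorem gives him no protection against a tester who keeps collecting data. We ask against which tests a single randomization works for all dates.

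We answer this question for all Borel tests. Call Bob's *risk* the lowest worst-case probability of eventual rejection that he can secure. A data-generating process assigns to each theory a probability of being rejected. Close the mixtures of these assignments under lower limits of sequences, and call the resulting functions *scenarios*. We show that Bob's risk is at least $c$ if and only if one scenario rejects every theory with probability at least $c$. This criterion makes no reference to Bob's randomization, and it requires no assumption on the set of possible processes.

The criterion leads to an impossibility theorem without a deadline. Consider the probability that an honest expert with theory $P$ is rejected after date $t$. It tends to zero for each $P$. Suppose that there is one sequence $\eta_t\to0$ such that, for each $P$, this probability is infinitely often below a constant multiple of $\eta_t$. If the possible processes form a convex, compact set, Bob's risk is then at most $\varepsilon$. For example, he can survive forever any Borel test satisfying (1.1) under which a wrong rejection, when it occurs, has a finite expected date. The theorem of Olszewski and Sandroni (2009a) is the case in which there are no rejections after date $m$.

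We then examine what Alice can still do when all processes are possible. Any bound on the eventual size of her late errors that does not imply our condition admits a test with risk 1. She can also combine two kinds of tests, each of which Bob could pass separately. One kind ignores predictions about dates not yet reached, and the other obeys a common rate at all dates. A combination satisfying (1.1) can raise Bob's risk to nearly $2\varepsilon$ for small $\varepsilon$, but never above $2\varepsilon$. Finally, we show that no fixed countable number of iterated limits suffices in our criterion.

Section 2 sets out the model, and section 3 contains the formula and the impossibility theorem. Section 4 studies Alice's remaining options. Section 5 concludes, and section 6 gives the proofs.

## 2. Basic concepts

Let $\Omega=\{0,1\}^\infty$ be the set of *paths*, and let $H$ be the set of finite histories, including the empty one. We write $|h|$ for the length of $h\in H$, $C(h)$ for the cylinder of paths that extend $h$, and $s|t$ for the first $t$ outcomes of a path $s$.

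A *theory*, or *process*, is an element of the set $\Delta(\Omega)$ of Borel probability measures on $\Omega$. This set is compact and metrizable in the weak\* topology. Put

$$d_t(P,Q)=\tfrac12\sum_{|h|=t}|P(C(h))-Q(C(h))|.$$

Then $Q_n\to Q$ if and only if $d_t(Q_n,Q)\to0$ for every $t$. We say that $P$ and $Q$ *agree up to date $t$* if $d_t(P,Q)=0$. A *paradigm* is a nonempty set $\Lambda\subseteq\Delta(\Omega)$ of possible data-generating processes. Its convex hull is $\operatorname{co}\Lambda$.

A *rule* is a set $R\subseteq H$. The space $\mathcal R=\{0,1\}^H$ of rules is compact and metrizable in the product topology. The rejection date of $R$ is $\tau_R(s)=\min\{t:s|t\in R\}$, where $\min\emptyset=\infty$. We write

$$Q[R]=Q(\tau_R<\infty),\qquad \rho_t(Q,R)=Q(t<\tau_R<\infty).$$

The probability $Q(\tau_R\le t)$ is jointly continuous in $(Q,R)$. Hence $Q[R]$ is lower semicontinuous. The *tail* $\rho_t(Q,R)$ is Borel in $(Q,R)$ and decreases to zero as $t\to\infty$.

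**Definition 1.** *A test is a map $T:\Delta(\Omega)\to\mathcal R$. It is Borel if $\{P:h\in T(P)\}$ is a Borel set for every $h\in H$. It has level $\varepsilon$ on $\Lambda$ if $P[T(P)]\le\varepsilon$ for every $P\in\Lambda$.*

Olszewski and Sandroni (2009a) describe a test by its verdicts on paths. They count a theory as rejected at $h$ if it is rejected on all of $C(h)$, and those histories form our $T(P)$. A theory can be rejected out of hand by putting the empty history in its rule.

Bob draws his theory from a *random generator* $\zeta$, a Borel probability measure on $\Delta(\Omega)$. The draw is independent of the data.

**Definition 2.** *Rejection by a Borel test $T$ can be delayed forever with probability $p$ on $\Lambda$ if there is a random generator $\zeta$ such that*

$$(Q\times\zeta)\{(s,P):\tau_{T(P)}(s)=\infty\}\ge p\quad\text{for every }Q\in\Lambda.$$

*Bob's risk is*

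$$W(T,\Lambda)=\inf_\zeta\ \sup_{Q\in\Lambda}\int Q[T(P)]\,d\zeta(P).$$

Thus $1-W(T,\Lambda)$ is the supremum of the probabilities with which rejection can be delayed forever. When $\Lambda=\Delta(\Omega)$ we write $W(T)$. In that case Bob's guarantee holds on each individual path.

**Definition 3.** *The class $\mathcal F(\Lambda)$ of scenarios is the smallest class of functions $f:\mathcal R\to[0,1]$ that contains the function $R\mapsto Q[R]$ for every $Q\in\operatorname{co}\Lambda$, and contains the pointwise lower limit $\liminf_n f_n$ of any sequence of its members.*

The following test is the building block of the construction in Olszewski and Sandroni (2009b).

**Example 1.** Fix $\varepsilon>0$. Let $n(P)$ be the least $n$ such that $\sum_{j\ge n}P(C(0^j1))\le\varepsilon$, and let $T(P)=\{0^j1:j\ge n(P)\}$. This Borel test has level $\varepsilon$. If $Q_j$ is concentrated on $C(0^j1)$, then $Q_j[T(P)]=1$ for all $j\ge n(P)$. Any random generator therefore fails with probability close to 1 under $Q_j$ for large $j$, and $W(T)=1$. The scenario $f(R)=\liminf_jQ_j[R]$ records this argument: $f(T(P))=1$ for every $P$.

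## 3. Impossibility result

We first show that every lower bound on Bob's risk is certified by a scenario.

**Proposition 1.** *For every Borel test $T$ and every paradigm $\Lambda$,*

$$W(T,\Lambda)=\max_{f\in\mathcal F(\Lambda)}\ \inf_{P\in\Delta(\Omega)}f(T(P)). \tag{3.1}$$

To prove that Bob can survive forever, we therefore need not construct a random generator. It is enough to answer each scenario with a single theory. This can be done under the following condition.

**Definition 4.** *A test $T$ has a common rate on $\Lambda$ if there is a sequence of positive numbers $\eta_t\to0$ such that*

$$\liminf_{t\to\infty}\frac{\rho_t(P,T(P))}{\eta_t}<\infty\quad\text{for every }P\in\Lambda. \tag{3.2}$$

*It has a strong common rate if this holds with $\limsup$ in place of $\liminf$.*

The condition concerns only the honest expert. Both the constant and the dates at which the bound holds may depend on his theory.

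**Proposition 2.** *Let $\Lambda$ be convex and compact. Let $T$ be a Borel test that has level $\varepsilon$ and a common rate on $\Lambda$. Then $W(T,\Lambda)\le\varepsilon$. That is, for every $\delta>0$, rejection can be delayed forever with probability $1-\varepsilon-\delta$.*

Each of the following conditions gives a strong common rate.

- Every theory $P$ is tested only until some finite date $m(P)$.
- The error is spent on a schedule: $P(\tau_{T(P)}=t)\le a_t$ for all $P\in\Lambda$, where $\sum_t a_t<\infty$.
- There is a positive, nondecreasing, unbounded function $g$ such that $\int_{\{\tau_{T(P)}<\infty\}}g(\tau_{T(P)})\,dP<\infty$ for every $P\in\Lambda$. Here Markov's inequality gives the rate $1/g(t)$.

In the last two cases Alice may go on testing forever. At each date she may use the whole theory, including its predictions about the distant future, in any Borel way.

Proposition 2 also says something about tests with no common rate. Call $P$ *$\eta$-slow* if $\rho_t(P,T(P))/\eta_t\to\infty$.

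**Corollary 1.** *Let $\Lambda$ be convex and compact, and let $T$ be any Borel test of level $\varepsilon$ on $\Lambda$. Fix a date $m$, a positive sequence $\eta_t\to0$ and $\delta>0$. There is a random generator such that, under every $Q\in\Lambda$, the following event has probability at least $1-\varepsilon-\delta$: Bob's theory is not rejected by date $m$, and it is never rejected unless it is $\eta$-slow.*

**Remark 1.** If a test uses only countably many rules, propositions 1 and 2 hold without the Borel assumption, with $\zeta$ ranging over countably supported generators. An arbitrary test truncated at date $m$ uses finitely many rules and has a common rate. Hence proposition 2 contains proposition 1 of Olszewski and Sandroni (2009a) in its full generality.

### 3.1. Comparison with the literature

Earlier general theorems on manipulation limit either how long Alice tests or what she reads. Olszewski and Sandroni (2009a) stop the comparison at a fixed date. Olszewski and Sandroni (2009b) treat tests that reach acceptance in finite time, including those with a deadline for each theory. Shmaya (2008) treats Borel tests that read only the forecasts made along the realized path, and Olszewski and Sandroni (2008) treat tests that do not read forecasts for future dates.

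Proposition 2 imposes neither a deadline nor a limit on what Alice reads. Proposition 1 gives the exact guarantee for every Borel test, manipulable or not. Both concern rejection at a finite date, so they do not replace Shmaya's theorem, which allows verdicts that depend on the whole infinite path.

Another line of work asks which paradigms admit some test that screens experts. Al-Najjar, Sandroni, Smorodinsky and Weinstein (2010) and Sandroni and Shmaya (2013) construct such tests for particular paradigms, and Pomatto (2021) characterizes the testable paradigms. We take the test as given and ask whether it screens. In abstract win-lose games, Hanneke, Livni and Moran (2021) and Holzman (2023) identify the game of naming the larger number as the obstruction to the minimax property. Example 1 has this structure. Formula (3.1) computes Bob's guarantee even when the minimax property fails.

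Several of our tools are borrowed. The minimax approach to manipulation is used by Sandroni (2003) and in the papers of Olszewski and Sandroni. Vovk (2009) used Choquet's theorem to extend a duality in prequential probability from compact to analytic sets. Closure under iterated lower limits is applied to capital processes in Vovk (2016). We apply that closure to the data-generating processes and obtain a capacity on Alice's rules. The thinning of sequences in lemma 3 was suggested by the fusion arguments of Laver (1976) in set theory.

### 3.2. Sketch of the proofs of propositions 1 and 2

If the rules available to Bob form a compact set, the minimax theorem gives (3.1) with no limits at all. The rules of a Borel test form only an analytic set. Suppose, however, that a scenario $f_n$ defeats all rules in a set $A_n$, and that these sets increase. Then $\liminf_nf_n$ defeats all rules in their union. This is the continuity property that Choquet's theorem needs in order to pass from compact to analytic sets.

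For proposition 2, consider the scenario generated by a sequence $Q_n$. Take a subsequence that converges very quickly to some $Q$. Bob announces a theory that puts almost all its weight on $Q$ and spreads the rest over the subsequence. Early rejections are about as likely under $Q_n$ as under $Q$, so the level of the test controls them. Late rejections under $Q_n$ contribute to the tail of Bob's own theory, so the common rate makes them negligible for infinitely many $n$. This is enough to bound a lower limit, and the argument can be iterated.

## 4. Ways around the impossibility result

We first ask how far the rate condition can be relaxed (section 4.1), and whether Alice gains by combining manipulable tests (section 4.2). We then ask how complicated a successful test can be (section 4.3). The paradigm in these three sections is $\Delta(\Omega)$. Section 4.4 considers compactness and measurability.

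### 4.1. Slow tests

Let $\mathcal A$ be any set of nonnegative sequences that tend to zero. Say that $T$ *obeys* $\mathcal A$ if, for every $P$, there is $a\in\mathcal A$ such that $\rho_t(P,T(P))\le a_t$ for all large $t$.

**Proposition 3.** *Fix $\varepsilon\in(0,1)$. Suppose that there is a positive sequence $\eta_t\to0$ such that each $a\in\mathcal A$ satisfies $a_t\le\eta_t$ infinitely often. Then every Borel test of level $\varepsilon$ that obeys $\mathcal A$ has $W(T)\le\varepsilon$. If there is no such sequence, some Borel test of level $\varepsilon$ that obeys $\mathcal A$ has $W(T)=1$.*

We do not claim that a common rate is necessary for an individual test to be manipulable. Proposition 3 shows that it is the exact dividing line among restrictions on the eventual size of the tails.

### 4.2. Adding a future-independent test

The next definition is that of Olszewski and Sandroni (2008), stated for measures.

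**Definition 5.** *A test $T$ is future-independent if $T(P)$ and $T(P')$ contain the same histories of length at most $t$ whenever $P$ and $P'$ agree up to date $t$.*

Such a test need not have a common rate. Nevertheless, Olszewski and Sandroni (2008) show that it can be survived with probability arbitrarily close to $1-\varepsilon$ if its level is $\varepsilon$. Suppose that Alice runs one test of each kind and rejects as soon as either does.

**Proposition 4.** *Let $T_1$ be a future-independent Borel test, and let $T_2$ be a Borel test with a strong common rate on $\Delta(\Omega)$. If the test $T(P)=T_1(P)\cup T_2(P)$ has level $\varepsilon$ on $\Delta(\Omega)$, then*

$$W(T)\le2\varepsilon.$$

*The factor 2 cannot be lowered. For every $L=2^\ell$ with $\ell\ge1$, and every $\gamma>0$, there is such a test of level $(1+\gamma)/L$ with $W(T)\ge2/L-1/L^2$, in which each $T_2(P)$ consists of a single history.*

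The combination can thus make an uninformed expert fail almost twice as often as an informed one. If the informed expert rarely fails, however, so does the uninformed one.

### 4.3. Tests of high rank

One passage to the limit was enough in example 1. Let $\mathcal F_0$ consist of the functions $R\mapsto Q[R]$. For a countable ordinal $\alpha>0$, let $\mathcal F_\alpha$ consist of the lower limits of sequences in $\bigcup_{\beta<\alpha}\mathcal F_\beta$. Every scenario belongs to some $\mathcal F_\alpha$.

**Proposition 5.** *For every $\varepsilon\in(0,1)$ and every countable ordinal $\alpha$, there is a Borel test $T$ of level $\varepsilon$ on $\Delta(\Omega)$ such that $W(T)=1$, although $\inf_Pf(T(P))\le\varepsilon$ for every $f\in\mathcal F_\alpha$.*

Consequently, no countable bound on the number of iterations can be imposed in (3.1). A comparable hierarchy, for limits along filters, appears in Debs and Saint Raymond (2009).

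### 4.4. Noncompact paradigms and non-Borel tests

Neither compactness nor the Borel assumption can be dropped from proposition 2. Fix $\varepsilon\in(0,1)$.

**Example 2.** The paradigm $\Lambda=\{P:P(\{0^\infty\})=0\}$ is convex. For $P\in\Lambda$, let $T(P)=\{0^m\}$, where $m$ is the least date with $P(C(0^m))\le\varepsilon$. Reject all other theories out of hand. This Borel test has level $\varepsilon$ and a strong common rate on $\Lambda$. The point masses $Q_j$ at the paths $0^j1^\infty$ belong to $\Lambda$, and $Q_j[T(P)]\to1$ for every $P$. Hence $W(T,\Lambda)=1$.

**Example 3.** There is a non-Borel test, with level $\varepsilon$ and a strong common rate on $\Delta(\Omega)$, that has the following property. For every random generator $\zeta$, there is a path on which the set of theories that are never rejected has inner $\zeta$-measure zero. The construction is in section 6.

## 5. Conclusion

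Against a Borel test that rejects on finite histories, an uninformed expert's risk equals the largest rejection probability that a single scenario imposes on all theories. On a convex, compact paradigm, this risk exceeds the level of the test only if, for every prescribed rate, some true theory has a probability of late rejection that vanishes more slowly. An unlimited supply of data therefore helps the tester only if she is prepared to make her mistakes arbitrarily late.

## 6. Proofs

We use three classical theorems.

**Minimax theorem** (Fan (1953)). Let $X$ be a nonempty compact convex subset of a Hausdorff locally convex space, and let $Y$ be a nonempty convex set. If $F:X\times Y\to\mathbb R$ is affine in each variable and lower semicontinuous in $x$, then $\min_x\sup_yF=\sup_y\min_xF$.

**Capacitability theorem** (Choquet (1954); Kechris (1995), theorem 30.13). Let $\kappa$ be a monotone function from the subsets of a compact metrizable space to $[0,1]$. Suppose that $\kappa$ is continuous along increasing sequences of arbitrary sets and along decreasing sequences of compact sets. Then $\kappa(A)=\sup\{\kappa(K):K\subseteq A\text{ compact}\}$ for every analytic set $A$.

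**Selection theorem** (Jankov and von Neumann; Kechris (1995), theorems 18.1 and 21.10). A Borel map between Polish spaces has an analytic range and a universally measurable right inverse on that range. In particular, every Borel probability measure on a compact subset of the range is the image of a Borel probability measure on the domain.

To prove that all scenarios have some property, we check that the functions $R\mapsto Q[R]$ have it and that it is preserved by lower limits. We call this *induction on scenarios*.

**Lemma 1.** *Every $f\in\mathcal F(\Lambda)$ is Borel. For every Borel probability measure $\mu$ on $\mathcal R$,*

$$\int f\,d\mu\le\sup_{Q\in\Lambda}\int Q[R]\,d\mu(R).$$

**Proof:** For $f(R)=Q[R]$ with $Q\in\operatorname{co}\Lambda$, the inequality holds because the integral is affine in $Q$. Lower limits preserve measurability, and they preserve the inequality by Fatou's lemma. ■

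**Lemma 2.** *Let $X$ be a nonempty compact metrizable space, and let $x\mapsto R_x$ be a continuous map from $X$ to $\mathcal R$. For every paradigm $\Lambda$,*

$$\min_{\xi\in\Delta(X)}\ \sup_{Q\in\Lambda}\int Q[R_x]\,d\xi(x)=\sup_{Q\in\operatorname{co}\Lambda}\ \min_{x\in X}Q[R_x].$$

**Proof:** The function $x\mapsto Q[R_x]$ is bounded and lower semicontinuous. Its integral is therefore lower semicontinuous on the weak\* compact set $\Delta(X)$. The integral is affine in $\xi$ and in $Q$, and its supremum over $\Lambda$ equals its supremum over $\operatorname{co}\Lambda$. Apply the minimax theorem. ■

**Proof of proposition 1:** For $A\subseteq\mathcal R$, put

$$w(A)=\sup_{f\in\mathcal F(\Lambda)}\ \inf_{R\in A}f(R),\qquad w(\emptyset)=1.$$

For a nonempty compact set $K\subseteq\mathcal R$,

$$\sup_{Q\in\operatorname{co}\Lambda}\min_{R\in K}Q[R]\ \le\ w(K)\ \le\ \min_{\mu\in\Delta(K)}\sup_{Q\in\Lambda}\int Q[R]\,d\mu. \tag{6.1}$$

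The first inequality holds by definition and the second by lemma 1. By lemma 2, both are equalities.

We check that $\kappa=1-w$ satisfies the hypotheses of the capacitability theorem. It is clearly monotone.

Let $A_n\uparrow A$. Choose scenarios $f_n$ with $f_n\ge w(A_n)-1/n$ on $A_n$, and put $f=\liminf_nf_n$. Each $R\in A$ lies in $A_n$ for all large $n$, so $f\ge\lim_nw(A_n)$ on $A$. Together with monotonicity, this gives $w(A)=\lim_nw(A_n)$. The same argument with $A_n=A$ shows that the supremum defining $w(A)$ is attained.

Let $K_n\downarrow K$ be compact sets. If $K$ is empty, then so is $K_n$ for large $n$. Otherwise, take any $c<w(K)$. By the equalities in (6.1), some $Q\in\operatorname{co}\Lambda$ satisfies $Q[R]>c$ on $K$. The open set $\{R:Q[R]>c\}$ then contains $K_n$ for large $n$, so $w(K_n)\ge c$. Hence $w(K_n)\to w(K)$.

Now let $A$ be the range of $T$, which is analytic. The capacitability theorem gives

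$$w(A)=\inf\{w(K):K\subseteq A\text{ nonempty and compact}\}.$$

For each such $K$, the minimizing measure in (6.1) is the image under $T$ of a random generator, by the selection theorem. Thus $W(T,\Lambda)\le w(K)$, and so $W(T,\Lambda)\le w(A)$.

Conversely, for any generator $\zeta$ and any scenario $f$, lemma 1 gives

$$\inf_Pf(T(P))\le\int f(T(P))\,d\zeta\le\sup_{Q\in\Lambda}\int Q[T(P)]\,d\zeta.$$

Hence $w(A)\le W(T,\Lambda)$.

In the setting of remark 1, the set $A$ is countable and hence analytic. A measure on $A$ is lifted by choosing one theory for each rule, and the rest of the argument is unchanged. ■

Fix a positive sequence $\eta_t\to0$. Given a process $M$, call a rule $R$ *$M$-fast* if $\liminf_t\rho_t(M,R)/\eta_t<\infty$. Call it *strongly $M$-fast* if the upper limit is finite. Say that $M$ *dominates* $M'$ if $M\ge cM'$ as measures, for some $c>0$. In that case every (strongly) $M$-fast rule is (strongly) $M'$-fast.

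**Lemma 3.** *Let $\Lambda$ be convex and compact, and let $(Q_n)$ and $(M_n)$ be sequences in $\Lambda$. There are a subsequence $Q_{n_k}\to Q\in\Lambda$ and a process $M\in\Lambda$ that dominates every $M_{n_k}$, such that:*

*1) $\liminf_kQ_{n_k}[R]\le Q[R]$ for every $M$-fast rule $R$;*

*2) $\limsup_kQ_{n_k}[R]\le Q[R]$ for every strongly $M$-fast rule $R$.*

**Proof:** Choose dates $t_0<t_1<\cdots$ such that, for each $k\ge1$, we have $\eta_t\le4^{-k}$ whenever $t\ge t_{k-1}$. By compactness, there is a subsequence $Q_{n_k}\to Q\in\Lambda$ with $d_{t_k}(Q_{n_k},Q)\le1/k$. Put

$$M=\sum_{k\ge1}2^{-k-1}(Q_{n_k}+M_{n_k}).$$

This process belongs to $\Lambda$ because $\Lambda$ is closed and convex, and it dominates every $M_{n_k}$. For every rule $R$,

$$Q_{n_k}[R]=Q_{n_k}(\tau_R\le t_k)+\rho_{t_k}(Q_{n_k},R)\le Q[R]+\frac1k+2^{k+1}\rho_{t_k}(M,R).$$

Suppose that $\rho_t(M,R)\le b\eta_t$ for a constant $b$ and some $t\in[t_{k-1},t_k)$. Tails are nonincreasing, so $\rho_{t_k}(M,R)\le b4^{-k}$. Therefore

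$$Q_{n_k}[R]\le Q[R]+\frac1k+b\,2^{1-k}.$$

If $R$ is $M$-fast, this holds with one constant $b$ for infinitely many $k$. If $R$ is strongly $M$-fast, it holds with one constant for all large $k$. ■

**Lemma 4.** *Let $\Lambda$ be convex and compact. For every $f\in\mathcal F(\Lambda)$, there are $Q,M\in\Lambda$ such that $f(R)\le Q[R]$ for every $M$-fast rule $R$.*

**Proof:** We use induction on scenarios. If $f(R)=Q[R]$, take $M=Q$. Let $f=\liminf_nf_n$, where the pair $(Q_n,M_n)$ serves for $f_n$. Take $n_k$, $Q$ and $M$ from lemma 3. An $M$-fast rule $R$ is $M_{n_k}$-fast for every $k$, so

$$f(R)\le\liminf_kf_{n_k}(R)\le\liminf_kQ_{n_k}[R]\le Q[R].\qquad■$$

**Proof of proposition 2:** Use the sequence $\eta$ from (3.2). Given a scenario $f$, take $Q$ and $M$ from lemma 4. For $\gamma\in(0,1)$, let $P=(1-\gamma)Q+\gamma M\in\Lambda$. The rule $T(P)$ is $P$-fast by (3.2), and therefore $M$-fast. Hence

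$$f(T(P))\le Q[T(P)]\le\frac{P[T(P)]}{1-\gamma}\le\frac{\varepsilon}{1-\gamma}.$$

Letting $\gamma\to0$ gives $\inf_Pf(T(P))\le\varepsilon$. Since $f$ was arbitrary, proposition 1 yields $W(T,\Lambda)\le\varepsilon$. ■

**Proof of corollary 1:** The set of $\eta$-slow theories is Borel. For each such theory, delete from $T(P)$ all histories longer than $m$. Leave the other rules unchanged. The new test is Borel, has level $\varepsilon$ on $\Lambda$, and satisfies (3.2). Surviving it forever is the event described in the corollary. Apply proposition 2. ■

**Proof of proposition 3:** In the first case, every test that obeys $\mathcal A$ satisfies (3.2), and proposition 2 applies. In the second case, every positive sequence tending to zero is eventually smaller than some member of $\mathcal A$. Apply this to the sequences $\rho_t(P,T(P))+2^{-t}$, where $T$ is the test of example 1. That test therefore obeys $\mathcal A$, and it has risk 1. ■

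The proof of proposition 4 needs two more lemmas. In both, the paradigm is $\Delta(\Omega)$.

**Lemma 5.** *For every scenario $f$, there are processes $Q$ and $M$ with the following property. Let $U$ be an open neighborhood of $Q$. Let $\mu$ be a Borel probability measure on pairs of rules $(R_1,R_2)$ under which $R_2$ is almost surely strongly $M$-fast. Then*

$$\int f(R_1\cup R_2)\,d\mu\le\sup_{Q'\in U}\int Q'[R_1]\,d\mu+\int Q[R_2]\,d\mu.$$

**Proof:** We use induction on scenarios. If $f(R)=Q[R]$, take $M=Q$ and use $Q[R_1\cup R_2]\le Q[R_1]+Q[R_2]$.

Let $f=\liminf_nf_n$, where $(Q_n,M_n)$ serves for $f_n$. Take $n_k$, $Q$ and $M$ from lemma 3, and let $U$ and $\mu$ be as in the statement. For large $k$, the set $U$ is an open neighborhood of $Q_{n_k}$. Also, $R_2$ is almost surely strongly $M_{n_k}$-fast. By Fatou's lemma and the property of $f_{n_k}$,

$$\int f(R_1\cup R_2)\,d\mu\le\liminf_k\int f_{n_k}(R_1\cup R_2)\,d\mu\le\sup_{Q'\in U}\int Q'[R_1]\,d\mu+\limsup_k\int Q_{n_k}[R_2]\,d\mu.$$

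By the reverse Fatou lemma and part 2 of lemma 3, the last term is at most $\int Q[R_2]\,d\mu$. ■

The next lemma is a local version of the theorem of Olszewski and Sandroni (2008). It rests on their device of restricting forecasts to finite grids.

**Lemma 6.** *Let $S$ be a future-independent Borel test. Fix a process $Q$ and a date $t$, and let $\Gamma=\{N:d_t(N,Q)=0\}$. Suppose that $N[S(N)]\le a$ for every $N\in\Gamma$. Then, for every $\delta>0$, there is a Borel probability measure $\xi$ on $\Gamma$ such that*

$$\int Q'[S(N)]\,d\xi(N)\le a+2\delta\quad\text{whenever }d_t(Q',Q)<\delta.$$

**Proof:** For each history $h$ with $|h|\ge t$, choose a finite set $D_h\subseteq[0,1]$ that comes within $\delta2^{-|h|-1}$ of every point of $[0,1]$. Let $X=\prod_hD_h$. For $x\in X$, let $N_x\in\Gamma$ follow $Q$ up to date $t$ and then produce outcome 1 after history $h$ with probability $x_h$.

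The probabilities that $N_x$ gives to cylinders of a given length depend on finitely many coordinates of $x$. Hence $x\mapsto N_x$ is continuous. By future independence, so is $x\mapsto S(N_x)$.

Given $N'\in\Gamma$, obtain $x$ by rounding its conditional probabilities, defined arbitrarily at null histories. Couple $N'$ and $N_x$ so that they share the first $t$ outcomes and, while still together at date $j\ge t$, separate at the next step with probability at most $\delta2^{-j-1}$. They ever separate with probability at most $\delta$, so

$$N'[S(N_x)]\le N_x[S(N_x)]+\delta\le a+\delta.$$

Since $\Gamma$ is convex, lemma 2 gives a measure on $X$ whose image $\xi$ on $\Gamma$ satisfies $\int N'[S(N)]\,d\xi(N)\le a+\delta$ for every $N'\in\Gamma$.

Finally, let $d_t(Q',Q)<\delta$. Put

$$N'=\sum_{|h|=t}Q(C(h))\,Q'(\,\cdot\mid C(h)),$$

using any probability measure on $C(h)$ as the conditional when $Q'(C(h))=0$. Then $N'\in\Gamma$, and $N'$ and $Q'$ differ by less than $\delta$ on every event. The conclusion follows. ■

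**Proof of proposition 4:** *The upper bound.* We start from a theory concentrated near the process $Q$ of lemma 5 and replace $Q$ by other processes, one small portion at a time. Each replacement makes $T_1$ spend part of the permitted error, which leaves less for $T_2$.

Let $\eta$ be a strong common rate for $T_2$, and put $c=W(T)$. By proposition 1, there is a scenario $f$ with $f(T(P))\ge c$ for every $P$. Take $Q$ and $M$ from lemma 5. Fix an integer $n\ge2$ and numbers $\gamma,\delta\in(0,1)$, and put $\varepsilon'=\varepsilon/(1-\gamma)$.

We choose recursively processes $N_1,\dots,N_{n-1}$ and dates $0=t_0\le t_1\le\dots\le t_{n-1}$. At step $k$, put

$$\Gamma_k=\{N:d_{t_{k-1}}(N,Q)=0\},\qquad P_k(N)=\gamma M+\frac{1-\gamma}{n}\Big(\sum_{i<k}N_i+N+(n-k)Q\Big),$$

and let $a_k=\sup_{N\in\Gamma_k}N[T_1(P_k(N))]$. Choose $N_k\in\Gamma_k$ and $t_k\ge t_{k-1}$ such that

$$v_k:=N_k\big(\tau_{T_1(P_k(N_k))}\le t_k\big)\ge a_k-\delta.$$

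Write $Y_k=v_1+\dots+v_k$ and $Y_0=0$.

Let $N\in\Gamma_k$ and $i<k$. The theory $P_k(N)$ is obtained from $P_i(N_i)$ by replacing $k-i$ copies of $Q$ with $N_{i+1},\dots,N_{k-1},N$. Each of these processes agrees with $Q$ up to date $t_i$. The two theories therefore agree up to date $t_i$, and future independence gives $N_i[T_1(P_k(N))]\ge v_i$. Since $T$ has level $\varepsilon$,

$$\varepsilon\ge\frac{1-\gamma}{n}\Big(Y_{k-1}+(n-k)\,Q[T_2(P_k(N))]\Big).$$

That is,

$$Q[T_2(P_k(N))]\le\frac{n\varepsilon'-Y_{k-1}}{n-k}\quad\text{for every }N\in\Gamma_k. \tag{6.2}$$

The map $S(N)=T_1(P_k(N))$ is a future-independent Borel test. Apply lemma 6 with $t=t_{k-1}$ and $a=a_k$ to obtain a measure $\xi$ on $\Gamma_k$. Let $\mu$ be the distribution of $(T_1(P_k(N)),T_2(P_k(N)))$ under $\xi$. Because $P_k(N)$ dominates $M$, the second rule is always strongly $M$-fast. Lemma 5 with $U=\{Q':d_{t_{k-1}}(Q',Q)<\delta\}$, together with (6.2), now gives

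$$c\le a_k+2\delta+\frac{n\varepsilon'-Y_{k-1}}{n-k}\le Y_k-Y_{k-1}+3\delta+\frac{n\varepsilon'-Y_{k-1}}{n-k}.$$

After multiplication by $n-k$, this becomes

$$(n-k)Y_k-(n-k+1)Y_{k-1}\ge(n-k)(c-3\delta)-n\varepsilon'.$$

Sum over $k=1,\dots,n-1$. The left side telescopes to $Y_{n-1}$, which is at most $n-1$. Thus

$$n-1\ge\frac{n(n-1)}2(c-3\delta)-n(n-1)\varepsilon',$$

or $c\le2\varepsilon'+3\delta+2/n$. Letting $n\to\infty$ and $\gamma,\delta\to0$ gives $c\le2\varepsilon$.

*The lower bound.* Let $a$ and $b$ range over the $L$ words in $\{0,1\}^\ell$, and break all ties lexicographically. For each $a$ and each $j\ge0$, let $b_P(a,j)$ minimize $P(C(a0^j1b))$ over $b$. Put

$$T_1(P)=\{a0^j1\,b_P(a,j):a\in\{0,1\}^\ell,\ j\ge0\}.$$

This test is Borel and future-independent.

The sets $E_j=\bigcup_aC(a0^j1)$ are pairwise disjoint. Let $m=m(P)$ be the least integer $m\ge0$ with $\sum_{j\ge m}P(E_j)\le\gamma$. Let $a_P$ minimize $P(C(a0^m))$ over $a$, and put $T_2(P)=\{a_P0^m\}$. This test is Borel, and its tails are eventually zero. With $p=\sum_{j<m}P(E_j)$, we have

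$$P[T_1(P)]\le\frac{p+\gamma}L,\qquad P[T_2(P)]\le\frac{1-p}L.$$

So the combined test $T$ has level $(1+\gamma)/L$.

Let $Q_j$ be the distribution of the path $a0^j1b0^\infty$, where $a$ and $b$ are independent and uniform. For $j\ge m(P)$, the theory $P$ survives on this path exactly when $a\ne a_P$ and $b\ne b_P(a,j)$. Hence $\liminf_jQ_j[T(P)]=1-(1-1/L)^2$ for every $P$. Proposition 1 gives $W(T)\ge2/L-1/L^2$. ■

**Proof of proposition 5:** Fix an integer $L\ge1/\varepsilon$, and let $I=\{1,\dots,L\}$. We use two standard facts from Kechris (1995).

- For each countable ordinal $\beta\ge1$, there is a Borel set $\mathcal U\subseteq\Omega\times(\Omega\times I)$ whose sections $\mathcal U_y$, $y\in\Omega$, include all $\boldsymbol\Sigma^0_\beta$ subsets of $\Omega\times I$ (theorem 22.3).
- A class of maps $\Omega\to I$ that contains the continuous maps and is closed under pointwise limits of sequences contains all Borel maps (theorems 24.3 and 24.10).

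There is a countable $\beta$ such that $\{f>c\}$ is a $\boldsymbol\Sigma^0_\beta$ set for every $f\in\mathcal F_\alpha$ and every real $c$. This follows by transfinite induction, because the sets $\{R:Q[R]>c\}$ are open and

$$\{\liminf_nf_n>c\}=\bigcup_{q>c,\ q\in\mathbb Q}\ \bigcup_k\ \bigcap_{n\ge k}\{f_n>q\}.$$

Take $\mathcal U$ for this $\beta$. Let $\varphi(x)$ be the least $i$ with $(x,i)\notin\mathcal U_x$, and let $\varphi(x)=1$ if there is no such $i$. The map $\varphi:\Omega\to I$ is Borel.

Let $G$ be the countable set of continuous maps $\Omega\to I$. Assign distinct histories $h_{j,g}$ of the form $0^k1$ to the pairs $(j,g)$ with $j\ge1$ and $g\in G$. Their cylinders are pairwise disjoint. Let $n(P)$ be the least $n\ge1$ such that $\sum_{j\ge n}\sum_gP(C(h_{j,g}))\le\varepsilon$. Let $x_P$ be the path whose $t$-th entry is 1 exactly when $P$ gives probability above $1/2$ to outcome 1 at date $t$. Define

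$$T(P)=\{h_{j,g}:j\ge n(P),\ g(x_P)=\varphi(x_P)\}.$$

This test is Borel and has level $\varepsilon$.

*Scenarios in $\mathcal F_\alpha$.* Put $R(x,i)=\{h_{j,g}:j\ge1,\ g(x)=i\}$, which is continuous in $(x,i)$. By induction on scenarios, every scenario $f$ is monotone with respect to inclusion of rules and satisfies $\sum_if(R(x,i))\le1$.

Let $f\in\mathcal F_\alpha$. The set $\{(x,i):f(R(x,i))>1/L\}$ is $\boldsymbol\Sigma^0_\beta$, so it equals $\mathcal U_y$ for some $y$. It cannot contain $(y,i)$ for every $i$. By the definition of $\varphi$, it does not contain $(y,\varphi(y))$. If $P$ is the point mass at $y$, then $x_P=y$, and

$$f(T(P))\le f(R(y,\varphi(y)))\le1/L\le\varepsilon.$$

*The risk.* Fix $j$. Call a map $\psi:\Omega\to I$ *good* if there is a scenario $f$ such that, for all $x$ and $R$,

$$R\supseteq\{h_{j,g}:g(x)=\psi(x)\}\quad\Longrightarrow\quad f(R)=1.$$

A continuous $\psi$ is good: take $f(R)=Q[R]$ with $Q$ concentrated on $C(h_{j,\psi})$. Suppose that good maps $\psi_n$, with scenarios $f_n$, converge pointwise to $\psi$. At each $x$ we have $\psi_n(x)=\psi(x)$ for large $n$, so the scenario $\liminf_nf_n$ shows that $\psi$ is good.

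Hence the Borel map $\varphi$ is good. Let $f^j$ be its scenario. Then $f^j(T(P))=1$ whenever $j\ge n(P)$. The scenario $\liminf_jf^j$ thus equals 1 at every $T(P)$, and $W(T)=1$ by proposition 1. ■

**Proof of example 3:** Divide time into consecutive blocks. Block $k\ge1$ consists of one unused outcome followed by $k$ words of length $\ell_k$, where $k2^{-\ell_k}\le\varepsilon2^{-k-1}$. Let $u_k(P)$ be a word of length $\ell_k$ that is least likely, under $P$, to appear among these $k$ words. It appears with probability at most $k2^{-\ell_k}$.

Let $S(P)$ reject at the end of block $k$ if $u_k(P)$ has appeared among the words of that block. The test $S$ has level $\varepsilon/2$. Its tail at date $t$ is at most $\eta_t$, the sum of $\varepsilon2^{-k-1}$ over the blocks that end after $t$.

Any sequence of theories $P_1,P_2,\dots$ is rejected in its entirety on the paths whose $k$-th block lists $u_k(P_1),\dots,u_k(P_k)$ for every $k$. There are uncountably many such paths, because of the unused outcomes. For each generator $\zeta$, we can therefore choose a path $s_\zeta$ on which $S$ rejects all atoms of $\zeta$, and which is not an atom of the mean measure $\int P\,d\zeta$. Then $P(\{s_\zeta\})=0$ for $\zeta$-almost every $P$.

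We now imitate the classical construction of a Bernstein set. Consider the pairs $(\zeta,B)$ in which $B$ is an uncountable Borel subset of $\{P:P(\{s_\zeta\})=0\}$. There are at most continuum many pairs, and each $B$ has the cardinality of the continuum. By transfinite recursion, choose pairwise distinct theories $P_{\zeta,B}\in B$.

Obtain $T$ from $S$ by adding to the rule of each $P_{\zeta,B}$ one initial segment of $s_\zeta$ whose cylinder has $P_{\zeta,B}$-probability at most $\varepsilon/2$. The test $T$ has level $\varepsilon$. For each $P$, we have $\rho_t(P,T(P))\le\eta_t$ for all large $t$, so $T$ has a strong common rate.

Suppose that a Borel set of positive $\zeta$-measure consists of theories that $T$ never rejects on $s_\zeta$. This set contains no atom of $\zeta$. Its intersection $B$ with $\{P:P(\{s_\zeta\})=0\}$ has positive measure and is therefore uncountable. But $P_{\zeta,B}\in B$ is rejected on $s_\zeta$, a contradiction. The surviving theories thus have inner measure zero. By proposition 2, $T$ is not Borel. ■

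## References

[1] Al-Najjar, N., A. Sandroni, R. Smorodinsky and J. Weinstein (2010), "Testing Theories with Learnable and Predictive Representations," *Journal of Economic Theory*, **145**, 2203-2217.

[2] Choquet, G. (1954), "Theory of Capacities," *Annales de l'Institut Fourier*, **5**, 131-295.

[3] Debs, G. and J. Saint Raymond (2009), "Filter Descriptive Classes of Borel Functions," *Fundamenta Mathematicae*, **204**, 189-213.

[4] Dekel, E. and Y. Feinberg (2006), "Non-Bayesian Testing of a Stochastic Prediction," *Review of Economic Studies*, **73**, 893-906.

[5] Fan, K. (1953), "Minimax Theorems," *Proceedings of the National Academy of Sciences U.S.A.*, **39**, 42-47.

[6] Foster, D. and R. Vohra (1998), "Asymptotic Calibration," *Biometrika*, **85**, 379-390.

[7] Hanneke, S., R. Livni and S. Moran (2021), "Online Learning with Simple Predictors and a Combinatorial Characterization of Minimax in 0/1 Games," arXiv:2102.01646.

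[8] Holzman, R. (2023), "The Minimax Property in Infinite Two-Person Win-Lose Games," arXiv:2310.19314.

[9] Kechris, A. (1995), *Classical Descriptive Set Theory*, Springer, New York.

[10] Laver, R. (1976), "On the Consistency of Borel's Conjecture," *Acta Mathematica*, **137**, 151-169.

[11] Olszewski, W. and A. Sandroni (2008), "Manipulability of Future-Independent Tests," *Econometrica*, **76**, 1437-1466.

[12] Olszewski, W. and A. Sandroni (2009a), "Strategic Manipulation of Empirical Tests," *Mathematics of Operations Research*, **34**, 57-70. Results are numbered here as in PIER Working Paper 08-015.

[13] Olszewski, W. and A. Sandroni (2009b), "A Nonmanipulable Test," *Annals of Statistics*, **37**, 1013-1039.

[14] Pomatto, L. (2021), "Testable Forecasts," *Theoretical Economics*, **16**, 129-160.

[15] Sandroni, A. (2003), "The Reproducible Properties of Correct Forecasts," *International Journal of Game Theory*, **32**, 151-159.

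[16] Sandroni, A. and E. Shmaya (2013), "A Prequential Test for Exchangeable Theories," arXiv:1305.4421.

[17] Shmaya, E. (2008), "Many Inspections Are Manipulable," *Theoretical Economics*, **3**, 367-382.

[18] Vovk, V. (2009), "Prequential Probability: Game-Theoretic = Measure Theoretic," arXiv:0905.1673.

[19] Vovk, V. (2016), "Another Example of Duality between Game-Theoretic and Measure-Theoretic Probability," arXiv:1608.02706.
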